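# Differentiable Bellman Equations for Non-Differentiable Concave Problems, with an Application to Determinacy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that every bounded concave dynamic problem with finite Markov shocks has an exact saddle-point Bellman equation with no constraints, whose return and value functions have Lipschitz derivatives. Its state is the usual state minus its multiplier, so no state variable is added. Every selection of saddle points generates an optimal plan with consistent multipliers, however often the problem is restarted. Saddle points exist under a Slater-type condition. For concave recursive contracts, this removes the problem of inconsistent promises without a selection condition. As an application, we prove generic determinacy without differentiability or strict concavity. Consider an economy with any commodity space, constant returns, finitely many types with concave utilities, bounded attainable utilities, and initial stocks that can produce something desirable. For almost all population sizes and initial holdings, there are finitely many equilibrium utility vectors and initial relative prices.

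## 1 Introduction

A recursive solution to a dynamic problem should survive a restart. A planner who knows the current state and solves the Bellman equation should continue what earlier planners began. Marimon and Werner (2015, 2021) show that this can fail at a kink of the value function. In a standard problem, the state does not say which supergradient justified the previous choice, and the Euler equations may be violated. In the recursive contracts of Marcet and Marimon (2019), the Pareto weights do not say which utilities were promised, and the outcome may be infeasible (Messner and Pavoni (2004)). The known remedies carry the missing information alongside the state.

This paper shows that, in concave problems, the kinks can be removed by a change of state variable. Let $y$ be the state and $\pi$ its multiplier. Neither determines the other, but the *joint state* $z=y-\pi$ determines both. In a recursive contract with capital $x$, shadow prices $p$, weights $\mu$ and promises $w$, it is

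$$z=(x-p,\;w+\mu).$$

Our analysis has three parts. First, we derive *a Bellman equation in the joint state* for bounded concave problems with finite Markov shocks (Theorem 1). The equation is exact and unconstrained, and every function in it has a Lipschitz derivative. Its saddle points generate precisely the solutions of the Euler and transversality conditions. It is also stable: a residual of $\varepsilon$ in the equation produces inconsistencies of at most $2\sqrt\varepsilon$ per period in states and multipliers (Theorem 2).

Second, we apply the equation to concave *recursive contracts*. Under interiority conditions, every selection generates an optimal contract and every optimal contract is so generated (Theorem 3). The state has the same dimension as $(x,\mu)$, and the set of feasible promises need not be found beforehand.

Third, we apply the joint state to the *determinacy of equilibrium*. Kehoe, Levine and Romer (1990) write the equilibrium conditions of a dynamic economy in terms of derivatives of the planner's value function. They obtain generic local uniqueness when that function is smooth enough, which binding constraints can prevent. In the joint state, the same conditions are always Lipschitz. Under a boundedness and desirability assumption, concavity then suffices for finitely many equilibrium utility vectors, for almost all population sizes and initial holdings (Theorem 4). The measure of the economies with many equilibria has a bound that does not depend on curvature. In exchange economies with finitely many goods, the population can be held fixed (Corollary 1).

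The tools are classical. The parametrization is Minty's (1962) and the smoothing is Moreau's (1965). Proposition 2 is a variant of the proximal Lagrangian of Rockafellar (1976), and joint states are the fixed points of Douglas–Rachford splitting (Eckstein and Bertsekas (1992)). Garcia and Zangwill (1981) merge a slack and its multiplier into one variable. Ai, Simchi-Levi and Zhong (2026) use Minty coordinates to learn static contracts. Our contribution is to show that the dynamic recursion closes in this variable, and to draw the consequences.

Among recursive methods, that of Spear and Srivastava (1987) keeps promises, but its state space is endogenous and it does not track multipliers. Pavoni, Sleet and Messner (2018) and Bloise and Siconolfi (2022) characterize optimal values using weights. Cole and Kubler (2012), Marimon and Werner, and Shen, Kübler and Zhou (2026) recover policies by carrying further variables. The last paper allows non-convexities, which we do not.

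On determinacy, Debreu (1970) assumes differentiable demand. Rader (1973) and Pascoa and Werlang (1999) weaken this assumption, but keep regularity conditions on demand or on Hessians. With infinitely many goods, Kehoe and Levine (1985) and Santos (1991) rely on smoothness and curvature, and Shannon and Zame (2002) on quadratic concavity. Counting preimages of a non-smooth map is familiar from this literature, and Alberti and Ambrosio (1999) apply the area formula to monotone graphs. Our population variable plays the role of the artificial fixed factors of Kehoe, Levine and Romer. Theorem 4 perturbs the population, which the earlier theorems hold fixed. Example 2 shows that this cannot be avoided under our assumptions.

Section 2 treats static problems, Section 3 the Euler and Bellman equations, Section 4 recursive contracts, and Section 5 determinacy. Proofs are in the Appendix.

## 2 The Envelope Theorem

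A function $f$ on a Euclidean space is *closed concave* if it takes values in $\mathbb R\cup\{-\infty\}$, is concave and upper semicontinuous, and is finite somewhere. Its domain is the set where it is finite, and $\partial f(y)$ is its superdifferential. Its *Moreau envelope* is

$$f^\circ(z)=\max_y\Big\{f(y)-\tfrac12|y-z|^2\Big\}. \tag{1}$$

The following result is due to Minty (1962) and Moreau (1965); see also Rockafellar (1970, Section 31).

**Proposition 1:** If $f$ is closed concave, then $f^\circ$ is finite, concave and differentiable, and $f^\circ+\frac12|\cdot|^2$ is convex. Further,

$$\pi\in\partial f(y)\iff \pi=Df^\circ(y-\pi). \tag{2}$$

Thus every $z$ can be written in exactly one way as $y-\pi$ with $\pi\in\partial f(y)$. Any two such pairs satisfy $(\pi-\tilde\pi)\cdot(y-\tilde y)\le0$. This is equivalent to

$$|y-\tilde y|^2+|\pi-\tilde\pi|^2\le|z-\tilde z|^2. \tag{3}$$

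In particular, $Df^\circ$ is 1-Lipschitz.

For example, let $f(y)=-|y|$ on the real line. Every $z\in[-1,1]$ corresponds to $y=0$, with $\pi=-z$. The kink becomes an interval with one point for each supergradient.

A Bellman equation maximizes the sum of two concave functions. The next result expresses such a problem through their envelopes.

**Proposition 2:** Let $f$ and $g$ be closed concave, and let

$$\mathcal L(y,\pi)=f^\circ(y+\pi)+|\pi|^2+g^\circ(y-\pi).$$

Then $\mathcal L$ is concave in $y$ and convex in $\pi$, and

$$\inf_\pi\mathcal L(y,\pi)=\sup_a\big\{f(a)+g(a)-|a-y|^2\big\}. \tag{4}$$

Consequently $\sup_y\inf_\pi\mathcal L=\sup(f+g)$. A pair $(y,\pi)$ is a saddle point of $\mathcal L$ if and only if $-\pi\in\partial f(y)$ and $\pi\in\partial g(y)$.

The function $g$ enters only through $g^\circ(y-\pi)$. This is what makes the construction recursive.

## 3 Dynamic Optimization, Euler and Bellman Equations

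Shocks $s_t$ follow a finite Markov chain with transition probabilities $P(s'|s)$, and $\beta\in(0,1)$. The state is $y\in\mathbb R^d$. At shock $s$, the planner chooses a list $\mathbf y=(y_{s'})$ of next states, one for each *successor* $s'$, that is, each $s'$ with $P(s'|s)>0$. On such lists we use the inner product

$$\langle\mathbf a,\mathbf b\rangle_s=\beta\sum_{s'}P(s'|s)\,a_{s'}\cdot b_{s'}$$

and its norm $\|\cdot\|_s$. Derivatives, supergradients and envelopes with respect to lists refer to this inner product.

The problem is

$$V(y_0,s_0)=\sup\;E_0\sum_{t=0}^\infty\beta^tF(y_t,\mathbf y_{t+1},s_t). \tag{5}$$

A plan assigns a state $y_t$ to each history of shocks, and $\mathbf y_{t+1}$ lists the states at the successors of that history. Constraints are represented by $F=-\infty$. A plan is *feasible* if all its returns are finite. We impose the following conditions.

**A1.** For every $s$, $F(\cdot,\cdot,s)$ is closed concave, has a compact domain, and is bounded on that domain.

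**A2.** For every $s$, some feasible plan starts at shock $s$.

By the standard compactness argument, $V(\cdot,s)$ is then closed concave and bounded on its compact domain, optimal plans exist on that domain, and $V=BV$, where

$$BV(y,s)=\max_{\mathbf y}\big\{F(y,\mathbf y,s)+\beta E_sV(y_{s'},s')\big\}.$$

A third condition is used only for the existence of multipliers.

**A3.** For every $s$, there is $(y,\mathbf y)$ in the domain of $F(\cdot,\cdot,s)$ such that each $y_{s'}$ is interior to the domain of $V(\cdot,s')$.

### 3.1 Euler equations

A sequence $\{y_t,\pi_t\}$ satisfies the *Euler equations* if, at every history,

$$(\pi_t,-\boldsymbol\pi_{t+1})\in\partial F(y_t,\mathbf y_{t+1},s_t). \tag{6}$$

The same $\pi_{t+1}$ must appear in the conditions for dates $t$ and $t+1$. This is the consistency that a restart of $V=BV$ can break.

The sequence satisfies the *transversality condition* if, for every history and every feasible plan $\{\tilde y_T\}$ starting at that history from any state,

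$$\liminf_{T\to\infty}\beta^TE_t\big[\pi_T\cdot(\tilde y_T-y_T)\big]\ge0. \tag{7}$$

Let $M(\cdot,s)$ be the envelope of $V(\cdot,s)$, and let $N$ be the envelope of the one-period return:

$$N(z,\boldsymbol\zeta,s)=\max_{y,\mathbf y}\Big\{F(y,\mathbf y,s)-\tfrac12|y-z|^2-\tfrac12\|\mathbf y-\boldsymbol\zeta\|_s^2\Big\}.$$

Both functions are finite everywhere and have 1-Lipschitz derivatives. Computing $N$ is a static problem. By (2), the inclusion (6) is equivalent to the ordinary equation

$$DN(y_t-\pi_t,\;\mathbf y_{t+1}+\boldsymbol\pi_{t+1},\;s_t)=(\pi_t,-\boldsymbol\pi_{t+1}). \tag{8}$$

### 3.2 The differentiable Bellman equation

Consider the equation $M=\mathcal TM$, where

$$\mathcal TM(z,s)=\max_{\mathbf y}\inf_{\boldsymbol\pi}\Big\{N(z,\mathbf y+\boldsymbol\pi,s)+\|\boldsymbol\pi\|_s^2+\beta E_sM(y_{s'}-\pi_{s'},s')\Big\}. \tag{9}$$

There are no constraints on $z$, $\mathbf y$ or $\boldsymbol\pi$.

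Write $z_t=y_t-\pi_t$. We say that $\{y_t,\pi_t\}$ is *generated by* (9) if $\pi_0=DM(z_0,s_0)$ and, at every history, $(\mathbf y_{t+1},\boldsymbol\pi_{t+1})$ is a saddle point of (9) at $(z_t,s_t)$. The saddle points chosen at different histories need not be coordinated in any way. The definition therefore allows arbitrary restarts.

**Theorem 1:** Suppose that A1–A2 hold.

(i) $M=\mathcal TM$. The iterates $\mathcal T^k0$ and their derivatives converge to $M$ and $DM$, uniformly on bounded sets.

(ii) A sequence $\{y_t,\pi_t\}$ is generated by (9) if and only if it satisfies (6) and (7). In that case $\{y_t\}$ solves (5), and the envelope formula holds in its classical form:

$$\pi_t=DM(z_t,s_t)=D_zN(z_t,\mathbf y_{t+1}+\boldsymbol\pi_{t+1},s_t). \tag{10}$$

(iii) If A3 also holds, then (9) has a saddle point at every $(z,s)$. For every $z_0$, every optimal plan from $y_0=z_0+DM(z_0,s_0)$ is part of a sequence generated from $z_0$.

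The saddle points need not be unique. The theorem says that the choice among them is harmless. The dimension of $z$ is also minimal in the following sense. By (2) and (3), the graph of $\partial V(\cdot,s)$ is homeomorphic to $\mathbb R^d$, so it has no continuous one-to-one encoding in fewer than $d$ variables.

### 3.3 Approximate solutions

Let $\hat M(\cdot,s)$ be the envelope of any closed concave function, for each $s$. Suppose that a planner uses $\hat M$ on the right-hand side of (9). At $z_t$ she picks any saddle point $(\hat{\mathbf y}_{t+1},\hat{\boldsymbol\pi}_{t+1})$ and passes on $z_{t+1}=\hat y_{t+1}-\hat\pi_{t+1}$. The current multiplier and state implied by her problem are

$$\pi_t=D\mathcal T\hat M(z_t,s_t),\qquad y_t=z_t+\pi_t.$$

They may differ from the values $\hat\pi_t$ and $\hat y_t$ chosen one period earlier. Let $R$ be the diameter of the set of all states that occur in the domains of $F$.

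**Theorem 2:** Suppose that A1–A2 hold and that a sequence is obtained as above. Let $\varepsilon>0$, and suppose that $|\mathcal T\hat M(z,s_t)-\hat M(z,s_t)|\le\varepsilon$ whenever $|z-z_t|\le2\sqrt\varepsilon$, at every history. Then $(\pi_t,-\hat{\boldsymbol\pi}_{t+1})\in\partial F(y_t,\hat{\mathbf y}_{t+1},s_t)$, and for $t\ge1$

$$|y_t-\hat y_t|=|\pi_t-\hat\pi_t|\le2\sqrt\varepsilon. \tag{11}$$

Further,

$$E_0\sum_{t=0}^\infty\beta^tF(y_t,\hat{\mathbf y}_{t+1},s_t)\;\ge\; V(y_0,s_0)-2\sqrt\varepsilon\sum_{t=1}^\infty\beta^t\big(R+E_0|\hat\pi_t|\big). \tag{12}$$

The hypothesis can be checked without knowing $M$, and the constant in (11) does not depend on the model.

## 4 Recursive Contracts

### 4.1 Forward-looking constraints

Let $x_t\in\mathbb R^n$ be capital, $a_t$ a finite-dimensional action, and $u=(u_1,\dots,u_\ell)$ the agents' utilities. Given $x_0$, $s_0$ and weights $\mu\in\mathbb R^\ell_+$, the contracting problem is

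$$W(x_0,\mu,s_0)=\max\;E_0\sum_{t=0}^\infty\beta^t\big[u_0(x_t,a_t,s_t)+\mu\cdot u(x_t,a_t,s_t)\big] \tag{13}$$

subject to $(x_t,a_t,x_{t+1})\in A(s_t)$ and, at every history,

$$U_t\equiv E_t\sum_{k=0}^\infty\beta^ku(x_{t+k},a_{t+k},s_{t+k})\ge v(x_t,a_t,s_t). \tag{14}$$

Let $X(s)$ be the set of initial capital stocks for which a feasible contract exists at shock $s$. We assume the following.

**A4.** Each $A(s)$ is compact and convex. On it, $u_0$ and $u$ are continuous and concave, and $v$ is continuous and convex.

**A5.** For every $s$, there is a feasible contract from some $(x,s)$ in which the date-0 inequalities (14) are strict and $x_1\in\operatorname{int}X(s')$ for every successor $s'$.

To put the problem in the form (5), let $y=(x,w)$ and fix $\bar w>\max_i\max|u_i|/(1-\beta)$. For a list $\mathbf y=(x',w_{s'})$ with a common $x'$, let $F(y,\mathbf y,s)$ be the maximum of $u_0(x,a,s)$ over $a$, subject to $(x,a,x')\in A(s)$ and

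$$u(x,a,s)+\beta E_sw_{s'}\ge w,\qquad u(x,a,s)+\beta E_sw_{s'}\ge v(x,a,s),\qquad w,\,w_{s'}\in[-\bar w,\bar w]^\ell. \tag{15}$$

Set $F=-\infty$ in all other cases. Writing the multiplier as $\pi_t=(p_t,-\mu_t)$, we have $z_t=(x_t-p_t,\,w_t+\mu_t)$.

**Theorem 3:** Suppose that A4–A5 hold and $x_0\in\operatorname{int}X(s_0)$. Then A1–A3 hold, and the problem

$$\max_w\min_p\Big\{M(x_0-p,\,w+\mu,\,s_0)+\tfrac12|p|^2+\mu\cdot w\Big\} \tag{16}$$

has a saddle point. Take any saddle point $(w_0,p_0)$, any sequence generated by (9) from $z_0=(x_0-p_0,\,w_0+\mu)$, and any actions that attain $F$ along that sequence. The resulting contract solves (13). Every solution to (13) is obtained in this way.

Theorem 2 also has a direct meaning here. Under its hypothesis, each constraint (14) is violated by at most $2\beta\sqrt\varepsilon/(1-\beta)$, and the capital used in a period differs from the capital inherited by at most $2\sqrt\varepsilon$. With $(x,\mu)$ as the state, no such bound holds even when the residual is zero, as the following example shows.

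### 4.2 The Messner and Pavoni example

**Example 1 (Linear utilities):** A principal and an agent share an endowment $e$ each period. The agent consumes $c_t\in[0,e]$, both have linear utility, and the agent's outside option is $b/(1-\beta)$ with $0<b<e$. The value $W(\mu)$ has a kink at $\mu=1$. At that weight every $c_t$ maximizes the Lagrangian, so the saddle-point equation in $\mu$ admits the infeasible outcome $c_t\equiv0$.

Let $I=[b/(1-\beta),\,e/(1-\beta)]$. We can impose exact promise keeping by setting $F(w,w')=e-(w-\beta w')$ when $w,w'\in I$ and $w-\beta w'\in[0,e]$. Then $V(w)=e/(1-\beta)-w$ on $I$, and

$$M(z)=\frac e{1-\beta}+\frac12-z-\frac12\operatorname{dist}(z-1,I)^2.$$

The promise $w(z)$ is the projection of $z-1$ on $I$, and the weight is $z-w(z)$. The single weight $\mu=1$ has become the interval $1+I$.

Every $w'\in I$ with $c=w(z)-\beta w'\in[0,e]$ forms a saddle point of (9) together with $\mu'=1$, and no other $w'$ is part of a saddle point. All optimal contracts remain available, and the infeasible outcome is excluded.

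## 5 Determinacy of Equilibrium

By (3), utilities, weights and shadow prices are Lipschitz functions of the joint state. We now use this to count equilibria. The argument needs no stationarity, so we allow any real vector space $\mathcal E$ of commodities.

There are $m$ types of consumers. A consumer of type $i$ has a set $C_i\subset\mathcal E$ of possible net trades and a utility function $U_i:C_i\to\mathbb R$. There are $n\ge1$ initial stocks. The technology is a set $Y\subset\mathbb R^n\times\mathcal E$, where $(x,b)\in Y$ means that stocks $x$ can produce the net output $b$.

The *parameters* are the population masses $\nu\in\mathbb R^m_{++}$ and the total stocks $k_i\in\mathbb R^n_{++}$ owned by each type. Let $x=\sum_ik_i$. An allocation $(c_i)\in\prod_iC_i$ is *feasible* if $(x,\sum_i\nu_ic_i)\in Y$.

An *equilibrium* consists of a feasible allocation, prices $p\in\mathbb R^n$ and a linear functional $q$ on $\mathcal E$ such that

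(a) $c_i$ maximizes $U_i$ on $\{c\in C_i:\nu_iq(c)\le p\cdot k_i\}$, for every $i$;

(b) $q(b)\le p\cdot\tilde x$ for every $(\tilde x,b)\in Y$, with equality at $(x,\sum_i\nu_ic_i)$.

Let $\mathbf 1=(1,\dots,1)\in\mathbb R^n$. We impose the following conditions.

**A6.** $C_i$ is convex and contains $0$, and $U_i$ is concave with $U_i(0)=0$. The set $Y$ is a convex cone containing $\mathbb R^n_+\times\{0\}$.

**A7.** There is $h\in\mathcal E$ with $(\mathbf 1,h)\in Y$ that has the following property. For each parameter value there is $\delta>0$ such that, for every feasible allocation and every $i$,

$$U_i(c_i)\le1/\delta,\qquad c_i+h\in C_i,\qquad U_i(c_i+h)\ge U_i(c_i)+\delta.$$

These conditions cover dynamic economies with binding constraints. Let $\mathcal E$ be the space of bounded adapted sequences of finitely many goods. Let $U_i$ be the gain over autarky in expected discounted utility, where period utility is continuous, concave, and strictly increasing in the first good. The set $C_i$ may include participation constraints with exogenous outside options no better than autarky, as in the one-good model of Kehoe and Levine (1993). Let the technology satisfy A6. If feasible consumption is uniformly bounded at each parameter value, and some stock can be consumed as the first good at date 0, then A7 holds by compactness.

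Under A6–A7, every equilibrium has $p\cdot x>0$. Its *outcome* is the pair formed by the utility vector $(U_i(c_i))_i$ and the normalized prices $p/(p\cdot x)$. For a positive integer $j$, let $\Theta_j$ be the set of parameters that have all coordinates in $[1/j,j]$ and at which A7 holds with $\delta=1/j$.

**Theorem 4:** Suppose that A6–A7 hold.

(i) For Lebesgue almost every $(\nu,k)$, there are finitely many equilibrium outcomes. If every $U_i$ is strictly concave, there are also finitely many equilibrium allocations.

(ii) The set of parameters in $\Theta_j$ with at least $J$ equilibrium outcomes has outer measure at most $C/J$, where $C$ depends only on $m$, $n$ and $j$.

Balasko (1979) obtains a bound of order $1/J$ for given smooth preferences. In (ii), preferences and technology enter only through $\delta$.

The theorem does not assert that an equilibrium exists, or that prices at later dates are determinate. It is therefore compatible with Mandler's (1995) finding that equilibrium paths can lead to indeterminate continuation economies.

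**Example 2 (Fixed population):** Two types have utility $\sum_t\beta^tc_t$, and each consumer can supply one unit of a type-specific labor per period. Output is the minimum of the two labor inputs. The only stock is the date-0 good. If $\nu_1=\nu_2$, then goods prices $\beta^t$ and wages $\alpha\beta^t$ and $(1-\alpha)\beta^t$ support an equilibrium for every $\alpha\in[0,1]$. There is a continuum of utility vectors for every $k$. Thus Theorem 4 fails if $\nu$ is held fixed.

With finitely many goods, every good can be treated as a stock, and the population need not vary. Debreu's finiteness theorem then holds for prices and utilities with no condition on derivatives.

**Corollary 1:** Consider an exchange economy with $m$ consumers, $n$ goods and free disposal. Suppose that each $U_i:\mathbb R^n_+\to\mathbb R$ is continuous and concave, with $U_i(c+\mathbf 1)>U_i(c)$ for all $c$. Then, for almost every endowment profile in $\mathbb R^{nm}_{++}$, there are finitely many equilibrium utility vectors and finitely many normalized equilibrium price vectors.

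## 6 Appendix

### 6.1 Proofs for Sections 2 and 3

**Proof of Proposition 2:** Concavity in $y$ follows from Proposition 1. Expanding the squares in (1) gives

$$\mathcal L(y,\pi)=\max_{a,b}\Big\{f(b)+g(a)-\tfrac12|b-y|^2-\tfrac12|a-y|^2+\pi\cdot(b-a)\Big\},$$

so $\mathcal L$ is convex in $\pi$.

Fix $y$, and let $\varphi(\xi)$ be the supremum of the first four terms subject to $b-a=\xi$. Since $f$ and $g$ have affine majorants, the sum of these terms has compact upper level sets. Hence $\varphi$ is closed concave. We have $\mathcal L(y,\pi)=\sup_\xi\{\varphi(\xi)+\pi\cdot\xi\}$, and biconjugation (Rockafellar (1970), Theorem 12.2) gives $\inf_\pi\mathcal L(y,\pi)=\varphi(0)$. This is (4).

Because $\mathcal L$ is differentiable and concave-convex on the whole space, its saddle points are its critical points. These solve

$$Df^\circ(y+\pi)+Dg^\circ(y-\pi)=0,\qquad Df^\circ(y+\pi)-Dg^\circ(y-\pi)+2\pi=0.$$

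Equivalently, $Df^\circ(y+\pi)=-\pi$ and $Dg^\circ(y-\pi)=\pi$. By (2), this means $-\pi\in\partial f(y)$ and $\pi\in\partial g(y)$. □

The next lemma describes one step of the recursion.

**Lemma 1:** Suppose that A1 holds. Let each $\hat V(\cdot,s')$ be closed concave, with envelope $\hat M(\cdot,s')$, and fix $s$.

(i) If $B\hat V(\cdot,s)$ is finite somewhere, then it is closed concave and $\mathcal T\hat M(\cdot,s)$ is its envelope.

(ii) $(\mathbf y,\boldsymbol\pi)$ is a saddle point in $\mathcal T\hat M(z,s)$ if and only if $\pi_{s'}\in\partial\hat V(y_{s'},s')$ for every successor $s'$ and there is a pair $(y,\pi)$ with

$$y-\pi=z,\qquad(\pi,-\boldsymbol\pi)\in\partial F(y,\mathbf y,s). \tag{17}$$

(iii) In that case, $B\hat V(y,s)=F(y,\mathbf y,s)+\beta E_s\hat V(y_{s'},s')$ and $\pi=D\mathcal T\hat M(z,s)$.

**Proof:** On the space of lists, define

$$f(\mathbf y)=\max_y\Big\{F(y,\mathbf y,s)-\tfrac12|y-z|^2\Big\},\qquad g(\mathbf y)=\beta E_s\hat V(y_{s'},s').$$

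The function $g$ is closed concave. So are $f$ and, if it is finite somewhere, $B\hat V(\cdot,s)$, because the domain of $F$ is compact. For the inner product $\langle\cdot,\cdot\rangle_s$ we have

$$f^\circ=N(z,\cdot,s),\qquad g^\circ(\mathbf z)=\beta E_s\hat M(z_{s'},s').$$

The objective in $\mathcal T\hat M(z,s)$ is therefore the function $\mathcal L$ of Proposition 2. By (4),

$$\mathcal T\hat M(z,s)=\max(f+g)=\max_y\Big\{B\hat V(y,s)-\tfrac12|y-z|^2\Big\},$$

which proves (i).

Next, $\boldsymbol\pi\in\partial g(\mathbf y)$ means that $\pi_{s'}\in\partial\hat V(y_{s'},s')$ for every successor. The inclusion $-\boldsymbol\pi\in\partial f(\mathbf y)$ means that, for some $y$, the pair $(y,\mathbf y)$ maximizes

$$F(\tilde y,\tilde{\mathbf y},s)-\tfrac12|\tilde y-z|^2+\langle\boldsymbol\pi,\tilde{\mathbf y}\rangle_s.$$

This is (17) with $\pi=y-z$. Part (ii) now follows from Proposition 2.

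Adding the supergradient inequalities for $F$ and $g$, we obtain

$$F(\tilde y,\tilde{\mathbf y},s)+g(\tilde{\mathbf y})\le F(y,\mathbf y,s)+g(\mathbf y)+\pi\cdot(\tilde y-y)$$

for all $(\tilde y,\tilde{\mathbf y})$. Hence $\mathbf y$ attains $B\hat V(y,s)$ and $\pi\in\partial B\hat V(y,s)$. Part (iii) follows from (i) and (2). □

**Proof of Theorem 1:** (i) Lemma 1(i) and $V=BV$ give $M=\mathcal TM$. By A2 and the same lemma, $\mathcal T^k0$ is the envelope of $B^k0$. Thus $\mathcal T^k0(z,s)$ is the maximum of

$$E_0\sum_{t<k}\beta^tF(y_t,\mathbf y_{t+1},s_t)-\tfrac12|y_0-z|^2$$

over $k$-period feasible plans with a free initial state. The value $M(z,s)$ is the corresponding maximum over infinite plans.

Truncating an infinite plan shows that $\liminf_k\mathcal T^k0\ge M$. For the reverse inequality, take $k$-period maximizers along a subsequence that attains $\limsup_k\mathcal T^k0(z,s)$. A further subsequence converges at every history. The limit is feasible because the domains are closed. Since $F$ is upper semicontinuous and bounded on its domain, the limit plan has value at least $\limsup_k\mathcal T^k0(z,s)$.

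Hence $\mathcal T^k0\to M$ pointwise. All these functions are finite, concave and differentiable. They therefore converge uniformly on bounded sets, together with their derivatives (Rockafellar (1970), Theorems 10.8 and 25.7).

(ii) Let the sequence be generated by (9). Then $\pi_t\in\partial V(y_t,s_t)$ at every history. For $t=0$ this is (2), and for $t\ge1$ it is Lemma 1(ii). Thus $\pi_t=DM(z_t,s_t)$.

Lemma 1 at $z_t$ supplies a pair $(y,\pi)$ that satisfies (17) and has $\pi=DM(z_t,s_t)$. This pair is therefore $(y_t,\pi_t)$, which proves (6). Formula (10) follows from (8). Lemma 1(iii) also gives

$$V(y_t,s_t)=F(y_t,\mathbf y_{t+1},s_t)+\beta E_tV(y_{t+1},s_{t+1}).$$

Since $V$ is bounded on its domain, iteration shows that the plan is optimal. Finally, $\pi_T\cdot(\tilde y_T-y_T)\ge V(\tilde y_T,s_T)-V(y_T,s_T)$, and the right-hand side is bounded below. This gives (7).

Conversely, suppose that (6) and (7) hold. Then $\{y_t\}$ is feasible. Let $\{\tilde y_\tau\}$ be any feasible plan starting at a date-$t$ history, and write $F_\tau$ and $\tilde F_\tau$ for the returns of the two plans. Summing the supergradient inequalities in (6) gives

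$$E_t\sum_{\tau=t}^{T-1}\beta^{\tau-t}(\tilde F_\tau-F_\tau)\le\pi_t\cdot(\tilde y_t-y_t)-\beta^{T-t}E_t\big[\pi_T\cdot(\tilde y_T-y_T)\big].$$

Let $T\to\infty$. By (7), the continuation of $\{y_t\}$ is optimal and $\pi_t\in\partial V(y_t,s_t)$. This holds at every history, so (2) and Lemma 1(ii) show that the sequence is generated by (9).

(iii) Take $f$ and $g$ as in Lemma 1, with $\hat V=V$. The domain of $f$ is compact and does not depend on $z$. By A3 it meets the interior of the domain of $g$, and hence so does its relative interior. It follows that $f+g$ attains its maximum and that $\partial(f+g)=\partial f+\partial g$ (Rockafellar (1970), Theorem 23.8). By Proposition 2, every maximizer of $f+g$ is part of a saddle point.

Now take an optimal plan from $y_0$, and suppose that $\pi_t\in\partial V(y_t,s_t)$ has been constructed at some history. Then $y_t$ maximizes $V(y,s_t)-\frac12|y-z_t|^2$. The list $\mathbf y_{t+1}$ attains $BV(y_t,s_t)$, so it maximizes $f+g$ at $z_t$. Choose $\boldsymbol\pi_{t+1}$ to complete the saddle point, and continue by induction. □

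**Proof of Theorem 2:** Lemma 1 gives the stated inclusion and, with (2), $\hat\pi_t=D\hat M(z_t,s_t)$ for $t\ge1$. Let $G=\mathcal T\hat M(\cdot,s_t)-\hat M(\cdot,s_t)$. Then

$$e_t\equiv y_t-\hat y_t=\pi_t-\hat\pi_t=DG(z_t).$$

By Proposition 1, $G+\frac12|\cdot|^2$ is convex. Hence

$$G(z_t+\xi)\ge G(z_t)+e_t\cdot\xi-\tfrac12|\xi|^2.$$

If $e_t\ne0$, take $\xi=2\sqrt\varepsilon\,e_t/|e_t|$. This yields $2\sqrt\varepsilon\,|e_t|\le4\varepsilon$, which is (11).

For (12), we may assume that the series on the right converges. Let $\{\tilde y_t\}$ be feasible from $y_0$, and write $F_t=F(y_t,\hat{\mathbf y}_{t+1},s_t)$. For $t\ge1$,

$$\pi_t\cdot(\tilde y_t-y_t)-\hat\pi_t\cdot(\tilde y_t-\hat y_t)=e_t\cdot(\tilde y_t-y_t-\hat\pi_t).$$

Summing the supergradient inequalities therefore gives

$$E_0\sum_{t<T}\beta^t(\tilde F_t-F_t)\le\sum_{t=1}^{T-1}\beta^tE_0\big[e_t\cdot(\tilde y_t-y_t-\hat\pi_t)\big]-\beta^TE_0\big[\hat\pi_T\cdot(\tilde y_T-\hat y_T)\big].$$

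The last term tends to zero, and (11) gives (12). □

### 6.2 Proofs for Section 4

**Proof of Theorem 3:** The function $F$ is obtained by maximizing a continuous concave function over the sections of a compact convex set.

A feasible contract gives a feasible plan with $w_t=U_t$, and $w_0$ may be lowered to any vector between $-\bar w$ and $U_0$. Conversely, along a feasible plan, iterating the first inequality in (15) gives $U_t\ge w_t$. The second inequality then gives (14). Together with A5, these observations yield A1 and A2. Since $\mu\ge0$, they also yield

$$W(x,\mu,s)=\max_w\{V(x,w,s)+\mu\cdot w\}. \tag{18}$$

An optimal plan from a maximizer in (18) gives an optimal contract. Every optimal contract arises in this way, with $w_t=U_t$.

To verify A3, take the contract in A5. Let $\rho>0$ be such that each $X(s')$ contains the ball of radius $\rho$ around $x_1$. Mix the continuation contract at $s'$, with weight $1-\eta$, with contracts starting from points of that ball. By A4, every $x$ within $\eta\rho$ of $x_1$ then admits a contract that delivers at least $U_1(s')-2\eta\bar w$ in each coordinate. For small $\eta>0$, the point $(x_1,U_1(s')-3\eta\bar w)$ is thus interior to the domain of $V(\cdot,s')$. These points satisfy (15) for small $\eta$ if every current promise is $-\bar w$, because the date-0 constraints are strict. This proves A3.

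The objective in (16) is differentiable, concave in $w$ and convex in $p$. Its saddle points are therefore the solutions of $DM(x_0-p,w+\mu,s_0)=(p,-\mu)$. By (2), these are the solutions of

$$(p,-\mu)\in\partial V(x_0,w,s_0). \tag{19}$$

Condition (19) holds if and only if $w$ attains (18) at $x_0$ and $p\in\partial_xW(x_0,\mu,s_0)$. Such a $w$ exists by compactness. Such a $p$ exists because $W$ is concave in $x$ and $x_0$ is interior to its domain. The remaining claims follow from Theorem 1(ii) and (iii). □

For the bound stated after Theorem 3, note that (11) and (15) give

$$U_t-w_t\ge\beta E_t(U_{t+1}-w_{t+1})-2\beta\sqrt\varepsilon$$

in each coordinate. The same lower bound holds for $U_t-v(x_t,a_t,s_t)$. Iteration gives the claim.

### 6.3 Proofs for Section 5

We use two facts from Federer (1969, 2.10.43 and 3.2.3). First, an $L$-Lipschitz map from a subset of $\mathbb R^D$ to $\mathbb R^D$ has an $L$-Lipschitz extension $\Psi$ to $\mathbb R^D$. Second, for every ball $Q$, the number of preimages in $Q$ is a measurable function that satisfies

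$$\int_{\mathbb R^D}\#\big(Q\cap\Psi^{-1}(\xi)\big)\,d\xi=\int_Q|\det D\Psi|\le L^D\operatorname{vol}(Q). \tag{20}$$

**Proof of Theorem 4:**

*Step 1: multipliers.* Consider an equilibrium. Condition (b) and A6 give $p\ge0$. If $p=0$, then $q(h)\le0$, and $c_i+h$ is affordable and preferred to $c_i$. Hence $p\ne0$, and $p\cdot k_i>0$ for every $i$. All budget constraints bind, since by (b) their sum holds with equality.

The net trade $0$ satisfies each budget constraint strictly. By the Kuhn–Tucker theorem for a single constraint, which holds in any vector space, there is $\lambda_i\ge0$ such that $c_i$ maximizes $U_i-\lambda_iq$ on $C_i$. Comparing $c_i$ with $c_i+h$ gives

$$\delta\le\lambda_iq(h)\le\lambda_i\,p\cdot\mathbf 1.$$

Thus $\lambda_i>0$. Define

$$\mu_i=1/\lambda_i,\qquad w_i=\nu_iU_i(c_i),\qquad r_i=\max_{c\in C_i}\{\mu_iU_i(c)-q(c)\}.$$

The maximum is attained at $c_i$. We therefore have

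$$0<\mu_i\le\frac{p\cdot\mathbf 1}{\delta},\qquad0\le w_i\le\frac{\nu_i}{\delta},\qquad\mu_iw_i-\nu_ir_i=p\cdot k_i. \tag{21}$$

Associate with the equilibrium the following vectors in $\mathbb R^{n+2m}$:

$$y=(x,\nu,w),\qquad\pi=(p,r,-\mu),\qquad z=y-\pi.$$

*Step 2: the joint state determines $y$ and $\pi$.* Summing the equalities in (21) gives $\pi\cdot y=0$. Let $(\tilde c_i)$ be a feasible allocation at any parameter value, with associated vector $\tilde y=(\tilde x,\tilde\nu,\tilde w)$. The definition of $r_i$ and condition (b) give

$$\mu\cdot\tilde w\le r\cdot\tilde\nu+q\Big(\sum_i\tilde\nu_i\tilde c_i\Big)\le r\cdot\tilde\nu+p\cdot\tilde x. \tag{22}$$

That is, $\pi\cdot\tilde y\ge0$. For two equilibria, at possibly different parameter values, it follows that

$$(\pi-\tilde\pi)\cdot(y-\tilde y)=-\pi\cdot\tilde y-\tilde\pi\cdot y\le0.$$

Hence (3) holds. On the set of all equilibrium joint states, $(y,\pi)$ is a 1-Lipschitz function of $z$.

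*Step 3: coordinates for ownership.* Write $k_i=\theta_ix+H_i$, where $\theta_i=(\mathbf 1\cdot k_i)/(\mathbf 1\cdot x)$. Then $\sum_i\theta_i=1$, and $H$ belongs to the linear space

$$\mathcal H=\Big\{H\in\mathbb R^{nm}:\ \textstyle\sum_iH_i=0,\ \ \mathbf 1\cdot H_i=0\text{ for every }i\Big\}.$$

For a price level $\tau>0$, define

$$\chi(\nu,k,\tau)=(x,\nu,\tau\theta,H)\in\mathbb R^{n+2m}\times\mathcal H.$$

The domain and the target both have dimension $D=m+nm+1$. The map $\chi$ is a diffeomorphism onto an open set: $\tau$ is the sum of the coordinates of $\tau\theta$, and $\theta$ and $k$ are then recovered smoothly.

*Step 4: counting.* Fix $j$. Let $Z$ be the set of pairs $(z,H)$ that arise from equilibria with parameters in $\Theta_j$ and $p\cdot x\in[1,2]$. On $Z$ the prices $p$ are bounded, because $p\ge0$ and every coordinate of $x$ is at least $1/j$. By (21), $\mu$, $w$ and $r$ are bounded too. Thus $Z$ lies in a ball $Q$. These bounds depend only on $m$, $n$ and $j$.

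On $Z$ define

$$\Psi(z,H)=\Big(x,\ \nu,\ \big(\mu_iw_i-\nu_ir_i-p\cdot H_i\big)_{i=1}^m,\ H\Big).$$

This is a quadratic polynomial in the bounded variables $(y,\pi,H)$. By Step 2 it is well defined and Lipschitz, with a constant that depends only on $m$, $n$ and $j$. Extend it to the whole space.

Fix $(\nu,k)\in\Theta_j$ and $\tau\in[1,2]$. The prices of any equilibrium can be scaled so that $p\cdot x=\tau$. By (21),

$$\mu_iw_i-\nu_ir_i-p\cdot H_i=\theta_i\,p\cdot x=\tau\theta_i.$$

Thus $\Psi(z,H)=\chi(\nu,k,\tau)$. By Step 2, distinct outcomes have distinct joint states. The number of outcomes at $(\nu,k)$ is therefore at most

$$\Gamma(\nu,k)=\int_1^2\#\Big(Q\cap\Psi^{-1}\big(\chi(\nu,k,\tau)\big)\Big)\,d\tau.$$

The Jacobian of $\chi$ is bounded away from zero on $[1/j,j]^{m+nm}\times[1,2]$. By a change of variables, Fubini's theorem and (20), $\Gamma$ is defined almost everywhere on $[1/j,j]^{m+nm}$, and its integral is at most a constant $C(m,n,j)$. Markov's inequality proves (ii).

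By A7, every parameter belongs to some $\Theta_j$. Letting $J\to\infty$ in (ii) and taking the union over $j$ proves the first claim in (i).

For the second claim, suppose that two distinct equilibrium allocations at the same parameter have the same utility vector. Their average is feasible. By strict concavity it has $\mu\cdot\tilde w>\mu\cdot w=r\cdot\nu+p\cdot x$, which contradicts (22). □

**Proof of Corollary 1:** Normalize $U_i(0)=0$, and take

$$\mathcal E=\mathbb R^n,\qquad C_i=\mathbb R^n_+,\qquad Y=\{(x,b):b\le x\},\qquad h=\mathbf 1,\qquad\nu_i=1.$$

The $k_i$ are the endowments. Condition (b) forces $q=p\ge0$, so the equilibria of Section 5 are the Walrasian equilibria with free disposal.

Restrict endowments to $[1/j,j]^{nm}$. Feasible consumptions then lie in $[0,mj]^n$, and by continuity A7 holds with a single $\delta$. At an equilibrium,

$$r_i=\max_{c\in[0,mj]^n}\{\mu_iU_i(c)-p\cdot c\},$$

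which is a Lipschitz function of $(\mu_i,p)$.

Since $\nu$ is fixed, the inequality $(\pi-\tilde\pi)\cdot(y-\tilde y)\le0$ of Step 2 holds for the shorter vectors $y=(x,w)$ and $\pi=(p,-\mu)$. These vectors, and hence $r$, are Lipschitz functions of $z=y-\pi\in\mathbb R^{n+m}$.

Delete the coordinate $\nu$ from $\chi$ and $\Psi$. Both are then maps between spaces of dimension $nm+1$, and Steps 3 and 4 apply, with constants that may now depend on the utility functions. The number of outcomes is finite almost everywhere on $[1/j,j]^{nm}$. Since $j$ is arbitrary, the result follows. □
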